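# Learnable Laplacian Positional Encodings Need Nearly Full Order to Approximate Graph Distances in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Learnable Laplacian Positional Encodings (LLPE) weight the eigenvectors of a graph by polynomials of order $M$ in the eigenvalues. On an $n$-node graph with distinct eigenvalues, order $n-1$ reproduces every spectral distance exactly. We show that in the worst case almost none of this order can be saved. For every large $n$, we construct an unweighted graph with distinct eigenvalues on which every LLPE of order at most $n-\log^3 n$ distorts the commute-time and biharmonic distances by a superpolynomial factor. This holds for every width, all coefficients, and every choice of eigenvector signs. We also determine the worst case over such graphs up to logarithmic factors in the exponent. For maximum degree $\log^2 n\le\Delta\le n/\log n$ and every order $C\log n\le M\le n-\Delta\log n$, the best distortion that can be guaranteed lies between $\exp(c\Delta/\log\Delta)$ and $\exp(C\Delta\log n)$. Without a degree restriction, it is $\exp(n^{1\pm o(1)})$ at every order from $C\log n$ to $0.99n$.

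## 1 INTRODUCTION

A graph positional encoding (PE) gives each node a vector, so that distances between vectors reflect distances in the graph. Ito et al. (2025) proposed LLPE, which combines all Laplacian eigenvectors with weights given by a Chebyshev series of order $M$. They support it with two arguments. First, LLPE approximates a broad class of spectral distances once $M$ is large enough (their Theorem 4.3). Second, it generalizes well because its parameters are indexed by $M$, which is typically far below $n$. Their real-world experiments use $M\le128$.

These arguments fit together only if a small order is already expressive, and the approximation theorem gives no bound on $M$. There is reason to hope for one. Logarithmically many random combinations of the eigenvectors preserve any spectral distance up to a factor close to one, and the eigenvector signs are a free source of randomness.

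We show that no such guarantee exists. The obstruction survives even if the eigenvalues are distinct, the signs are chosen optimally, the coefficients are unbounded, and polynomial distortion is accepted. It comes from the arithmetic of the node degrees. Our contributions are as follows.

- **A Lower Bound on the Order.** On some unweighted graphs with distinct eigenvalues, every LLPE of order at most $n-\log^3n$ nearly merges two nodes. Order $n-1$ is exact on the same graphs.
- **A Nearly Matching Upper Bound.** On every connected unweighted graph, order $O(\log n)$ with a random eigenbasis separates all nodes with high probability. The relative margin is $Q^{-O(\log n)}$, where $Q$ is the least common multiple of the degrees.
- **A Plateau in Expressivity.** Raising the order from $C\log n$ to $0.99n$ improves the exponent of the worst-case distortion by at most a polylogarithmic factor.

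## 2 BACKGROUND

We first define LLPE and then describe how we measure its accuracy. Logarithms are natural, and $c,C$ denote positive absolute constants.

### 2.1 Learnable Laplacian Encodings

All graphs are connected, undirected and unweighted, with no loops or multiple edges. Let $A$ and $D$ be the adjacency and degree matrices, and let $S=D^{-1/2}AD^{-1/2}$. The Laplacian $L=I-S$ has eigenvalues $\lambda_k$ and an orthonormal eigenbasis $u_1,\dots,u_n$. We write $\mu_k=1-\lambda_k\in[-1,1]$. The spectrum is *simple* if the eigenvalues are distinct. In that case the eigenbasis is unique up to signs.

An LLPE of *order* $M$ and *width* $d$ is a matrix $P$ with rows

$$P_v=\sum_{k=1}^n u_k(v)\,h(\mu_k),\qquad h=\sum_{j=0}^M\theta_jT_j,\qquad \theta_j\in\mathbb R^d, \tag{1}$$

where $T_j$ is the $j$th Chebyshev polynomial. An affine rescaling of the eigenvalues does not change this class. We write $\mathrm{Lip}(h)$ for the Lipschitz constant of $h$ on $[-1,1]$.

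### 2.2 Spectral Distances and Distortion

**Spectral Distances.** For $r\ge0$, Ito et al. define
$$f_r(v,w)^2=\sum_k r(\lambda_k)\,(u_k(v)-u_k(w))^2 .$$
We call $r$ *tame* if, for a fixed $\kappa$, we have $r(0)\le n^\kappa$ and $n^{-\kappa}\le r\le n^\kappa$ on $[n^{-3},2]$. The commute-time and biharmonic filters $1/\lambda$ and $1/\lambda^2$ are tame, with $r(0)=0$. So are the diffusion filter $e^{-2t\lambda}$ for $t=O(\log n)$ and the high-pass filter $\lambda$.

**Distortion and Spread.** The *distortion* of $P$ for $f_r$ is
$$\max_{v\ne w}\frac{\|P_v-P_w\|}{f_r(v,w)}\cdot\max_{v\ne w}\frac{f_r(v,w)}{\|P_v-P_w\|}.$$
Let $\mathrm{diam}(P)$ be the largest distance between two rows. The *spread* $\mathrm{spr}(P)$ is $\mathrm{diam}(P)$ divided by the smallest such distance. Distortion and spread are infinite if two rows coincide.

Nonzero eigenvalues of $L$ are at least $n^{-3}$ (Chung, 1997, Lemma 1.9). The component of $e_v-e_w$ orthogonal to the kernel vector $D^{1/2}\mathbf 1$ has squared norm in $[1,2]$. For tame $r$ we therefore have $n^{-\kappa}\le f_r(v,w)^2\le2n^\kappa$, and so

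$$\frac{\mathrm{spr}(P)}{2n^\kappa}\le\text{distortion}\le 2n^\kappa\,\mathrm{spr}(P). \tag{2}$$

Thus it suffices to study the spread.

## 3 ANALYSIS OF THE ORDER OF LLPE

This section first records what full order achieves and then shows what is lost slightly below it.

### 3.1 Expressivity at Full Order

For context, we give the interpolation form of the approximation theorem of Ito et al.

**Proposition 3.1.** *If the spectrum is simple, then for every $r$ and every eigenbasis, some LLPE of order $n-1$ satisfies $\|P_v-P_w\|=f_r(v,w)$ for all $v,w$.*

Indeed, take $d=n$ and interpolate $h(\mu_k)=\sqrt{r(\lambda_k)}\,e_k$. The original theorem is stated for arbitrary graphs, but some hypothesis on the spectrum is needed. On the complete graph the rows of (1) are collinear, so the distortion is at least $n-1$ at every order. We restrict our lower bound to simple spectra, so that the order is the only possible cause of failure.

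### 3.2 A Lower Bound Below Full Order

**Theorem 3.2.** *Let $n$ be sufficiently large, let $\log^2n\le\Delta\le n/\log n$, and put $K=\exp(c\Delta/\log\Delta)$. There is an $n$-node graph with simple spectrum and maximum degree at most $\Delta$ on which the following hold for **every eigenbasis, every width, and all coefficients**.*

*(a) If $M\le n-\Delta\log n$, then $\mathrm{spr}(P)\ge K$.*

*(b) For any $M$, either $\mathrm{spr}(P)\ge K$ or $\mathrm{Lip}(h)\ge K\cdot\mathrm{diam}(P)$.*

The proof is in Appendix A. Taking $\Delta=\log^2n$ and using (2), order $n-\log^3n$ has distortion $n^{\Omega(\log n/\log\log n)}$ for every tame $r$. Hence the order in Proposition 3.1 is optimal up to an additive $\log^3 n$, even if exactness is relaxed to polynomial distortion.

Part (b) bears on generalization. Since $|T_j'|\le j^2$ on $[-1,1]$,

$$\mathrm{Lip}(h)\le M^{5/2}\Big(\sum_{j\ge1}\|\theta_j\|^2\Big)^{1/2}. \tag{3}$$

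On our graphs, an LLPE with polynomial order, polynomial distortion and unit diameter must therefore have superpolynomial coefficient norm. This is the norm that governs the Rademacher bound of Ito et al.

### 3.3 How the Construction Works

**Defeating Every Choice of Signs.** The graph has four marked nodes, permuted by the group $\mathbb Z_2^2$. Up to an exponentially small error, their differences involve only six eigenvectors. Three of the six eigenvalues lie exponentially close to a number $\mu_0$, and three lie exponentially close to $-\mu_0$. Any signed sum of either triple is nearly constant on three of the four nodes. Each triple thus singles out one node, and two nodes remain unseparated.

**Small Couplings Without Edge Weights.** The degree normalization produces signed sums of reciprocals of degrees. Partial fractions let us make such a sum nonzero but exponentially small.

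**Controlling the Coefficients.** A long pendant path bounds the Chebyshev coefficients of $h$ in terms of its values on the spectrum. A filter of order below the length of the path then cannot resolve the eigenvalues within a triple.

**Making the Spectrum Simple.** Random pendant trees of logarithmic size remove all remaining multiplicities without changing the six eigenvectors.

## 4 LLPE AT LOGARITHMIC ORDER

We next show that the distortion in Theorem 3.2 is close to the largest possible.

### 4.1 An Upper Bound for Every Graph

A *random eigenbasis* consists of an independent, uniformly random orthonormal basis of each eigenspace. For a simple spectrum, this means independent random signs.

**Theorem 4.1.** *Let $G$ be any graph on $n$ nodes, with $n$ sufficiently large, and let $Q$ be the least common multiple of its degrees. For some $J\le C\log n$ depending only on $n$, the LLPE with $h(\mu)=(1,\mu,\dots,\mu^{J-1})$ and a random eigenbasis satisfies $\mathrm{spr}(P)\le Q^{C\log n}$ with probability at least $1-1/n$.*

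The proof is in Appendix B. For tame $r$, the distortion is polynomial on graphs of bounded degree and at most $n^{O(\log n)}$ on regular graphs. An exponential lower bound therefore requires many different degrees, as in our construction.

### 4.2 The Worst-Case Distortion

Let $\mathcal D_r(n,\Delta,M)$ be the maximum, over $n$-node graphs with simple spectrum and maximum degree at most $\Delta$, of the infimum distortion of an LLPE of order $M$. The infimum ranges over signs, widths and coefficients.

**Corollary 4.2.** *Let $r$ be tame and $n$ sufficiently large. If $\log^2n\le\Delta\le n/\log n$ and $C\log n\le M\le n-\Delta\log n$, then*
$$\frac{c\,\Delta}{\log\Delta}\le\log\mathcal D_r(n,\Delta,M)\le C\Delta\log n .$$
*If $\gamma\in(0,1)$ is fixed and $C\log n\le M\le(1-\gamma)n$, then*
$$\frac{c\,\gamma n}{\log^2n}\le\log\mathcal D_r(n,n,M)\le Cn\log n,\qquad\text{whereas}\qquad \mathcal D_r(n,n,n-1)=1 .$$

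*Proof.* Combine (2), Proposition 3.1 and Theorems 3.2 and 4.1 with Chebyshev's bound $\mathrm{lcm}(1,\dots,\lfloor\Delta\rfloor)\le e^{C\Delta}$. For the second lower bound, take $\Delta=\gamma n/\log n$. ∎

The failure arises because all columns of (1) share one choice of signs. If each of $O(\log n)$ columns draws its own signs, a constant filter already has bounded spread with high probability, by the Johnson–Lindenstrauss lemma for random signs (Achlioptas, 2003).

## 5 RELATED WORK

The closest result is the approximation theorem of Ito et al. (2025), which does not bound the order. Wang and Zhang (2022) use interpolation on a simple spectrum to prove universality of linear spectral GNNs. Flora et al. (2026) show that truncated PEs, even with $\Omega(n)$ adjacency powers or eigenspaces, can fail to distinguish pairs of graphs. Our question is metric and concerns the nodes of a single graph. Because our lower bound covers all signs, it also covers every rule for canonicalizing them, such as that of Hordan et al. (2026).

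Each column of (1) is a polynomial in $L$ applied to $\sum_ku_k$, so LLPE is a single-vector Krylov method. Meyer et al. (2024) prove guarantees for such methods in low-rank approximation, with logarithmic dependence on eigenvalue gaps. Spielman and Srivastava (2011) use many independent starting vectors to approximate effective resistances, and Xie and Wang (2026) build learnable PEs from block Krylov subspaces. Our lower bound does not apply to block methods.

Symmetric integer matrices with exponentially close eigenvalues go back to Wilkinson. Abrams et al. (2022) review these and obtain smaller gaps without symmetry. A small gap alone does not give Theorem 3.2, since other eigenvectors, other signs or large coefficients might still separate the nodes.

Three ideas in our proofs are borrowed. Conditioning on a submatrix to exclude repeated eigenvalues follows Tao and Vu (2017). Deriving a uniform spectral gap from free subgroups follows Breuillard (2008). Bounding a determinant below by integrality is the classical approach to root separation (Mahler, 1964).

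## 6 CONCLUSION

In the worst case, LLPE needs order $n-O(\log^3n)$ to approximate tame spectral distances within any polynomial factor. For degree bounds $\log^2 n\le\Delta\le n/\log n$ and orders from $C\log n$ to $n-\Delta\log n$, the logarithm of its worst-case distortion is $\Delta$ up to logarithmic factors. These are worst-case statements and do not dispute the reported benchmark gains. The last $\log^3n$ orders, and the true distortion on graphs of bounded degree, remain open.

## References

- Abrams, Landau, Pommersheim, Srivastava (2022). On eigenvalue gaps of integer matrices. arXiv:2212.07032.
- Achlioptas (2003). Database-friendly random projections. *J. Comput. Syst. Sci.*
- Breuillard (2008). A strong Tits alternative. arXiv:0804.1395. For dimension two, see also Heights on $SL_2$ and free subgroups, in *Geometry, Rigidity, and Group Actions* (2011).
- Chung (1997). *Spectral Graph Theory.*
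- Flora, Black, Wong, Nayyeri (2026). Understanding truncated positional encodings for graph neural networks. arXiv:2606.13671.
- Hordan, Dym, Seppelt (2026). Weisfeiler-Leman is incomplete on simple spectrum graphs, so canonicalize them. arXiv:2605.23446.
- Ito, Zhu, Chen, Koutra, Wiens (2025). Learning Laplacian positional encodings for heterophilous graphs. *AISTATS.*
- Mahler (1964). An inequality for the discriminant of a polynomial. *Michigan Math. J.*
- Meyer, Musco, Musco (2024). On the unreasonable effectiveness of single vector Krylov methods for low-rank approximation. *SODA.*
- Rudelson, Vershynin (2013). Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.*
- Spielman, Srivastava (2011). Graph sparsification by effective resistances. *SIAM J. Comput.*
- Tao, Vu (2017). Random matrices have simple spectrum. *Combinatorica.*
- Wang, Zhang (2022). How powerful are spectral graph neural networks. *ICML.*
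- Xie, Wang (2026). Eigenbasis-independent learnable spectral positional encodings for directed graphs via Hermitian block Krylov subspaces. arXiv:2607.07032.

---

# Supplementary Material

## A PROOFS FOR THE LOWER BOUND

A vector $u$ satisfies $Su=\mu u$ exactly when $f=D^{-1/2}u$ satisfies
$$\sum_{w\sim v}f(w)=\mu\deg(v)f(v)$$
for every $v$. We call this *the equation at $v$*.

### A.1 Background, Definitions, and Lemmas on Unit Fractions and Caterpillars

**Lemma A.1.** *Let $X$ be sufficiently large and put $\varepsilon=e^{-X/3}$. There exist $m\le16X\log X$, integers $\delta_1,\dots,\delta_{2m}\in[X/2,m]$ with $\delta_{m+i}=\delta_i$, and a set $\mathcal R\subset\{0,\pm1\}^{2m}$ of $2m-1$ vectors with the following properties. Write $y=(1/\delta_i)_{i\le m}$, $y'=(y,0)$, $y''=(0,y)$, $\alpha=(\mathbf 1,0)$ and $Y=\sum_{i\le m}1/\delta_i$.*

1. *$Y\ge1$, and $\mathcal R\cup\{\alpha\}$ is a basis of $\mathbb R^{2m}$.*
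2. *Each coordinate is nonzero in at most seven vectors of $\mathcal R$.*
3. *Every $b\in\mathcal R$ has $|\langle b,y'\rangle|,|\langle b,y''\rangle|\le\varepsilon$, and some $b^*\in\mathcal R$ has $\langle b^*,y'\rangle\ne0$.*

*Proof.* Let $\mathcal P$ be the set of primes in $(X/2,X]$. Put $B=\lceil3\log X\rceil$ and $\Lambda=\mathrm{lcm}(1,\dots,B)$. For large $X$, the prime number theorem gives
$$X/B\le|\mathcal P|\le X/\log X,\qquad \prod_{p\in\mathcal P}p\ge e^{X/3},\qquad\Lambda\ge X^2 .$$
Index $m=|\mathcal P|B^2$ coordinates by triples $(p,j,l)\in\mathcal P\times[B]\times[B]$, and set $\delta_{p,j,l}=pj$. The bounds on $m$ and $\delta$ follow. The terms with $j=1$ give $Y\ge|\mathcal P|B/X\ge1$.

We use partial fractions. If $q_1,\dots,q_s$ are pairwise coprime and $t$ is an integer with $|t|\le\prod q_i$, then
$$\frac t{\prod q_i}=t_0+\sum_i\frac{t_i}{q_i}$$
for integers $0\le t_i<q_i$ and $|t_0|\le s$.

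Apply this to the maximal prime powers dividing $\Lambda$. For $|t|\le\Lambda$ we get $t/\Lambda=\sum_{j\le B}t_j/j$ with integers $|t_j|\le B$. Define $\rho_p(t)\in\{0,\pm1\}^m$ by placing $\mathrm{sign}(t_j)$ on the coordinates $(p,j,l)$ with $l\le|t_j|$. Then
$$\langle\rho_p(t),y\rangle=\frac{t}{p\Lambda}.$$

Consider the following vectors in $\{0,\pm1\}^m$:

- $e_{p,j,l}-e_{p,j,l+1}$, for $l<B$;
- $\sum_{l\le j}e_{p,j,l}-\sum_{l\le j+1}e_{p,j+1,l}$, for $j<B$;
- $\rho_p(p)-\rho_{p'}(p')$, for consecutive $p,p'\in\mathcal P$.

There are $m-1$ of them, and all are orthogonal to $y$. A vector orthogonal to the first two families is a multiple of $y$ on the coordinates of each prime. The third family forces these multiples to agree. So the vectors form a basis of $y^\perp$.

Apply partial fractions again, now to $\mathcal P$, and absorb the integer part into one term. This gives $1/\prod p=\sum_pt_p/p$ with $|t_p|\le X^2\le\Lambda$. The vector $\xi=\sum_p\rho_p(t_p)\in\{0,\pm1\}^m$ then satisfies
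$$0<\langle\xi,y\rangle=\frac1{\Lambda\prod p}\le\varepsilon .$$
Adding $\xi$ gives a basis $\mathcal B$ of $\mathbb R^m$ that uses each coordinate at most $2+2+2+1$ times.

Since $Y>\varepsilon$, we have $\xi\ne\pm\mathbf 1$. Hence some $b_0\in\mathcal B\setminus\{\xi\}$ can be exchanged for $\mathbf 1$ in this basis. Take
$$\mathcal R=\{(b,0):b\in\mathcal B\setminus\{b_0\}\}\cup\{(0,b):b\in\mathcal B\},\qquad b^*=(\xi,0).\qquad∎$$

We next define the pendant trees. A word in $\{0,1,2\}^k$ describes a *caterpillar* with spine $r_1,r_2,\dots,r_s$, built as follows.

- The letter 0 adds nothing.
- The letter 1 adds two spine nodes.
- The letter 2 adds one spine node carrying a leaf.

Two further spine nodes $r_{s-1},r_s$ end the spine, and $r_1$ is joined to an outside node $r_0$. A caterpillar is a tree with a perfect matching, so its adjacency matrix is invertible.

For $\mu\ne0$, put
$$E(t)=\begin{pmatrix}t&-1\\1&0\end{pmatrix},\qquad E_0=I,\qquad E_1=E(2\mu)^2,\qquad E_2=E(3\mu-1/\mu).$$
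The equations at the nodes of the caterpillar determine all values of $f$ on it from $f(r_s)$. They give
$$\binom{f(r_0)}{f(r_1)}=f(r_s)\,E_{i_1}\cdots E_{i_k}E(2\mu)\binom\mu1,$$
where $i_1\dots i_k$ is the word. These pairs form a line in $\mathbb R^2$, which we call the *boundary line* at $\mu$.

**Theorem A.2** (Breuillard, 2008, Theorem 1.1, in dimension two). *There is an absolute constant $N$ with the following property. Let $F\subset SL_2(\mathbb R)$ be finite and symmetric, with $I\in F$. If the group generated by $F$ is not virtually solvable, then $F^N$ contains two elements that freely generate a nonabelian free group.*

**Lemma A.3.** *For large $n$, there is a distribution on caterpillars of one common size $O(\log n)$ such that, for every $\mu\in(-1,1)\setminus\{0\}$, the boundary line equals any given line with probability at most $n^{-3}$.*

*Proof.* We first check that $E_1,E_2$ generate a group that is not virtually solvable. A virtually solvable subgroup of $SL_2(\mathbb R)$ is elementary: it fixes a point of the upper half-plane, or it preserves a set of one or two real lines.

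Write $\mu=\cos\vartheta$ with $0<\vartheta<\pi$. The matrix $E_1$ has nonreal eigenvalues $e^{\pm2i\vartheta}$, and its only fixed point in the upper half-plane is $e^{i\vartheta}$. The matrix $E_2$ fixes this point only if $3\mu-1/\mu=2\mu$, which is false. If a set of at most two lines is preserved, then $E_1^2$ and $E_2^2$ have real eigenvalues. For $E_1^2$ this forces $\mu^2=1/2$. But then $\operatorname{tr}E_2^2=-3/2$, so the eigenvalues of $E_2^2$ are not real.

Theorem A.2 now gives free generators $g_1,g_2$ of word length at most $N$ in $E_1^{\pm1},E_2^{\pm1}$. Let the group act on $\ell^2(\mathbb{RP}^1)$, with counting measure. The stabilizer of a line in $\langle g_1,g_2\rangle$ is free and solvable, hence cyclic. So each component of the 4-regular Schreier graph has at most one cycle, and it can be oriented with out-degrees at most one.

Let $\psi$ be a real unit vector. Applying $2|st|\le\sqrt3s^2+t^2/\sqrt3$ along each oriented edge gives
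$$2\langle\psi,g_1\psi\rangle+2\langle\psi,g_2\psi\rangle\le2\sqrt3 .$$
Thus $\|\psi-g_i\psi\|\ge1/2$ for some $i$, and so $\|\psi-E_j\psi\|\ge1/(2N)$ for some $j$. Therefore
$$\Big\|\frac{E_0\psi+E_1\psi+E_2\psi}3\Big\|^2=1-\frac19\sum_{i<j}\|E_i\psi-E_j\psi\|^2\le1-\frac1{36N^2}.$$

For a uniform word of length $k$, the probability of a given boundary line is a matrix entry of the $k$th power of this averaging operator. It is therefore at most $e^{-ck}$. Condition on the most likely of the $k+1$ possible sizes. The probability becomes at most $(k+1)e^{-ck}$, which is below $n^{-3}$ for $k=\lceil C\log n\rceil$. ∎

### A.2 The Graph

Put $X=c_1\Delta/\log\Delta$ for a small absolute constant $c_1$, and apply Lemma A.1. Since $\Delta\ge\log^2n$, we have $X\ge60\log n$ for large $n$. In particular, $\varepsilon\le n^{-20}$.

Let $\Gamma=\mathbb Z_2^2$. Below, $g$ ranges over $\Gamma$, and $\chi$ ranges over its three nontrivial characters.

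**Core.** The core has four kinds of nodes:

- four marked nodes $a_g$;
- nodes $w_{i,g}$ for $i\le2m$, with $w_{i,g}\sim a_g$ when $i\le m$;
- nodes $z_{\chi,b,\sigma}$ for $b\in\mathcal R$ and $\sigma=\pm1$, with $z_{\chi,b,\sigma}\sim w_{i,g}$ when $b_i\chi(g)=\sigma$;
- a *pool* $o_1,o_2,\dots$, used to adjust degrees.

An element $g'\in\Gamma$ acts by $g\mapsto g+g'$ on the $a$ and $w$ nodes, and by $\sigma\mapsto\sigma\chi(g')$ on the $z$ nodes. It fixes the pool and all nodes added below.

**Handles.** For each orbit $O$ in the core, including each single pool node, add a *handle* adjacent to all of $O$. Attach a caterpillar $\mathcal T_O$ of the size given by Lemma A.3, with the handle as its node $r_0$.

**Degrees.** We have $\deg a_g=m+1$. So far, each $w$ node has at most $1+21+1$ neighbors, and each $z$ node has at most $4m+1$. Join each of them to an initial segment of the pool so that
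$$\deg w_{i,g}=\delta_i,\qquad \deg z_{\chi,b,\sigma}=\delta_{\chi,b}\in[100m,112m].$$
The integers $\delta_{\chi,b}$ are chosen in Lemma A.4. The pool is as long as the longest segment used.

**Pendant Pieces.** Attach each of the following by a single edge:

- a *tail*, the path $t_0,\dots,t_{\ell-1}$, with $t_{\ell-1}\sim o_1$;
- a *fork*, a path on five nodes, with its second node joined to $o_2$;
- optionally a triangle, with one node joined to $o_3$.

Choose $\ell$ so that there are $n$ nodes in total, and include the triangle if this is needed to make $\ell$ even.

The graph is connected, and $\Gamma$ acts by automorphisms. The maximum degree is at most $112m$, and $O(m\log n)$ nodes lie outside the tail. Since $m\le16c_1\Delta$, a small enough $c_1$ gives maximum degree at most $\Delta$ and

$$\ell\ge n-\tfrac12\Delta\log n. \tag{4}$$

### A.3 The Spectrum

The space $\mathbb R^n$ is the orthogonal sum of the $\Gamma$-invariant vectors and the three spaces
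$$\mathcal V_\chi=\{u:u(g\cdot v)=\chi(g)u(v)\text{ for all }g,v\}.$$
Each summand is preserved by $S$, and each $\mathcal V_\chi$ is orthogonal to $\mathbf 1$. An orthonormal basis of $\mathcal V_\chi$ is
$$\hat a_\chi=\tfrac12\sum_g\chi(g)e_{a_g},\qquad\hat w_{\chi,i}=\tfrac12\sum_g\chi(g)e_{w_{i,g}},\qquad\hat z_{\chi,b}=\frac{e_{z_{\chi,b,+}}-e_{z_{\chi,b,-}}}{\sqrt2}.$$
Let $\Psi=\mathrm{diag}(\delta_i^{-1/2})_{i\le2m}$, and define
$$\eta=\frac{\Psi\alpha}{\sqrt Y},\qquad\mu_0=\sqrt{\frac Y{m+1}},\qquad\varphi_{\chi,\pm}=\frac1{\sqrt2}\Big(\hat a_\chi\pm\sum_i\eta_i\hat w_{\chi,i}\Big).$$
Then $\eta$ and $\varphi_{\chi,\pm}$ are unit vectors, and $1/n\le\mu_0^2\le2/X$.

**Lemma A.4.** *The integers $\delta_{\chi,b}$ can be chosen so that the following hold, whatever the caterpillars are.*

1. *The eigenvalues of $S$ on $\bigoplus_\chi\mathcal V_\chi$ are distinct, nonzero, and less than $1/2$ in modulus.*
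2. *Each $\mathcal V_\chi$ contains unit eigenvectors $u_{\chi,\pm}$ with eigenvalues within $\varepsilon$ of $\pm\mu_0$ and with $\|u_{\chi,\pm}-\varphi_{\chi,\pm}\|\le4\varepsilon\sqrt n$.*
3. *Each $\mathcal V_\chi$ contains an eigenvector with eigenvalue in $[-\varepsilon,\varepsilon]$.*

*Proof.* On $\mathcal V_\chi$, the matrix $S$ has the form $\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix}$, where the $2m$ columns of $Z$ are indexed by the $\hat w_{\chi,i}$. The row of $\hat a_\chi$ is $(\Psi\alpha)^\top/\sqrt{m+1}=\mu_0\eta^\top$. The row of $\hat z_{\chi,b}$ is $\sqrt{\tau_{\chi,b}}\,(\Psi b)^\top$, where $\tau_{\chi,b}=2/\delta_{\chi,b}\le1/(50m)$.

By Lemma A.1, $Z$ is square and invertible. The eigenvalues on $\mathcal V_\chi$ are therefore nonzero. They are the positive and negative square roots of the eigenvalues of
$$N_\chi=Z^\top Z=\mu_0^2\eta\eta^\top+R_\chi,\qquad R_\chi=\sum_{b\in\mathcal R}\tau_{\chi,b}(\Psi b)(\Psi b)^\top .$$

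*Distinctness.* View the discriminant of the characteristic polynomial of $\bigoplus_\chi N_\chi$ as a polynomial in real variables $\tau_{\chi,b}$. We show that it is not identically zero.

First give the three variables $\tau_{\chi,b^*}$ distinct positive values, and set the rest to zero. The vector $\Psi b^*$ is neither parallel nor orthogonal to $\eta$. So each $N_\chi$ has one positive eigenvalue on each side of $\mu_0^2$, and both increase strictly with $\tau_{\chi,b^*}$. These six eigenvalues are distinct. Now give the other variables sufficiently small positive values, one at a time. Each step raises the rank by one, creates one new smallest positive eigenvalue, and keeps the earlier ones distinct. We end with $6m$ distinct eigenvalues.

Each $\tau_{\chi,b}$ multiplies a rank-one matrix, so the coefficients of the characteristic polynomial are affine in it. The discriminant therefore has degree at most $12m-2$ in each variable. It cannot vanish on a whole grid with $12m+1$ values per variable, and this gives our choice of the $\delta_{\chi,b}$.

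*Location.* Lemma A.1 gives
$$\|R_\chi\|\le\operatorname{tr}R_\chi\le\frac{14Y}{50m}\le\frac{\mu_0^2}3,\qquad\eta^\top R_\chi\eta=\sum_b\tau_{\chi,b}\frac{\langle b,y'\rangle^2}Y\le\varepsilon^2 .$$
The first bound gives $\|N_\chi\|\le4\mu_0^2/3<1/4$, which completes (1). It also shows that all eigenvalues on $\mathcal V_\chi$, except the largest and the smallest, have modulus at most $\mu_0/\sqrt3<0.6\mu_0$.

The second bound gives $\|(S\mp\mu_0)\varphi_{\chi,\pm}\|\le\varepsilon$. Hence the two extreme eigenvalues lie within $\varepsilon$ of $\pm\mu_0$. The component of $\varphi_{\chi,\pm}$ orthogonal to the corresponding eigenvector has norm at most $\varepsilon/(0.4\mu_0)$. With a suitable sign of that eigenvector, $\|u_{\chi,\pm}-\varphi_{\chi,\pm}\|\le4\varepsilon/\mu_0$. This proves (2).

Finally, the unit vector $\eta''=\Psi(0,\mathbf 1)/\sqrt Y$ is orthogonal to $\eta$. It satisfies $\eta''^\top N_\chi\eta''=\sum_b\tau_{\chi,b}\langle b,y''\rangle^2/Y\le\varepsilon^2$, which proves (3). ∎

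**Lemma A.5.** *The caterpillars can be chosen so that the spectrum is simple. Moreover, $0$ is an eigenvalue of $S$, and its unit eigenvector $u^0$ satisfies $|\langle u^0,\mathbf 1\rangle|\ge1/4$.*

*Proof.* The eigenvalues $\pm1$ have multiplicity at most one because the graph is connected.

*The eigenvalue zero.* Let $Af=0$. By Lemma A.4, $f$ is $\Gamma$-invariant. In each caterpillar, the equation at $r_s$ gives $f(r_{s-1})=0$. Moving toward the handle, $f$ vanishes at the first spine node of every letter. For the letter 2, this follows from the equation at the leaf. For the letter 1, it follows from the equation at the second spine node. Thus $f(r_1)=0$.

The equation at each handle and invariance now give $f=0$ on the core. The restriction of $f$ to each pendant piece then lies in the kernel of that piece's adjacency matrix. So $f$ vanishes on the tail, which has an even number of nodes, and on the triangle. On the fork it is a multiple of $(1,0,-1,0,1)$. The equations at the core nodes give $f=0$ on the handles, and invertibility gives $f=0$ on the caterpillars.

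Conversely, the fork vector lies in $\ker A$. Hence $0$ is simple, and $u^0=\pm\frac12(1,0,-\sqrt2,0,1)$ on the fork. Its sum has modulus $1-1/\sqrt2>1/4$.

*The remaining eigenvalues.* Draw the caterpillars independently from Lemma A.3. Fix an orbit $O$, and condition on all caterpillars except $\mathcal T_O$. Let $W(\mu)$ be the principal submatrix of $\mu D-A$ on the nodes outside $\mathcal T_O$. It does not depend on $\mathcal T_O$, and it is singular for at most $n$ values of $\mu$.

For each $\mu$, consider the pairs $(f(r_0),t)$ with $W(\mu)f=t\,e_{r_0}$. By symmetry of $W(\mu)$, any two solutions satisfy $tf'(r_0)=t'f(r_0)$. So these pairs form a subspace of dimension at most one. Call $O$ *bad* if this subspace equals the boundary line of $\mathcal T_O$ at some $\mu\in(-1,1)\setminus\{0\}$ for which $W(\mu)$ is singular. This has probability at most $n^{-2}$. We may therefore fix caterpillars for which no orbit is bad.

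Suppose that $\mu\in(-1,1)\setminus\{0\}$ has multiplicity at least two. For each $O$, some nonzero solution of $Af=\mu Df$ vanishes at the node $r_s$ of $\mathcal T_O$, and hence on all of $\mathcal T_O$. So $W(\mu)$ is singular. For any solution $f$, the pair $(f(r_0),f(r_1))$ lies both in the subspace above and in the boundary line. Since $O$ is not bad, this pair is zero.

Now let $f$ be an invariant solution. The equations at the handles give $f=0$ on the core. The equations at $o_1,o_2,o_3$ give $f=0$ at the attachment nodes of the pendant pieces. It follows that $f=0$ on the tail and, since $\mu\ne0$, on the fork. The only remaining possibility is a multiple of the difference of the two outer triangle nodes, which requires $\mu=-1/2$.

So the invariant part of the eigenspace has dimension at most one, and it is zero unless $\mu=-1/2$. By Lemma A.4, the other part has dimension at most one, and it is zero unless $|\mu|<1/2$. This contradicts the assumed multiplicity. ∎

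### A.4 Proof of Theorem 3.2

Fix the graph above and any LLPE on it. We prove the theorem with $K=e^{X/24}$. If $\mathrm{diam}(P)=0$, the spread is infinite. Otherwise, rescale $h$ so that $\mathrm{diam}(P)=1$.

By (1), $P^\top u_k=h(\mu_k)$. Fix a node $v_0$. For every $u\in\mathbb R^n$,

$$\big\|P^\top u-\langle u,\mathbf 1\rangle P_{v_0}\big\|=\Big\|\sum_vu(v)(P_v-P_{v_0})\Big\|\le\sqrt n\,\|u\|. \tag{5}$$

**Step 1: Two marked nodes are close.** The spectrum is simple, so the chosen eigenbasis contains $s_{\chi,\pm}u_{\chi,\pm}$ for some signs $s_{\chi,\pm}$. Since $\mathcal V_\chi\perp\mathbf 1$, Lemma A.4 and (5) give

$$\big\|P^\top\varphi_{\chi,\pm}-s_{\chi,\pm}h(\pm\mu_0)\big\|\le\varepsilon\,(4n+\mathrm{Lip}(h)). \tag{6}$$

The four vectors $(\chi(g))_\chi$ are exactly the sign vectors with product $+1$. Hence there are $g_+,g_-\in\Gamma$ such that $(s_{\chi,\pm})_\chi$ equals $(\chi(g_\pm))_\chi$ up to an overall sign. Also, $\sum_\chi\chi(g_\pm)\chi(g)=-1$ whenever $g\ne g_\pm$. Choose distinct $g,g'\notin\{g_+,g_-\}$. Then
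$$\sum_\chi s_{\chi,+}\big(\chi(g)-\chi(g')\big)=\sum_\chi s_{\chi,-}\big(\chi(g)-\chi(g')\big)=0 .$$
Now expand
$$e_{a_g}-e_{a_{g'}}=\sum_\chi\frac{\chi(g)-\chi(g')}{2\sqrt2}\,(\varphi_{\chi,+}+\varphi_{\chi,-}),$$
apply $P^\top$, and use (6). The terms in $h(\mu_0)$ and $h(-\mu_0)$ cancel. The six coefficients have total modulus $2\sqrt2$, so

$$\|P_{a_g}-P_{a_{g'}}\|\le3\varepsilon\,(4n+\mathrm{Lip}(h)). \tag{7}$$

If $\mathrm{Lip}(h)<K$, the right side is at most $1/K$. This proves (b).

**Step 2: The tail controls the filter.** Now assume $M\le n-\Delta\log n$. By (4), $M\le\ell-1$. The Chebyshev recurrence gives $T_j(S)e_{t_0}=e_{t_j}/\sqrt2$ for $1\le j\le\ell-1$. Put $H=\max_k\|h(\mu_k)\|$. Computing $\|h_i(S)e_{t_0}\|^2$ in the node basis and in the eigenbasis, and summing over the coordinates $h_i$ of $h$, gives
$$\|\theta_0\|^2+\frac12\sum_{j=1}^M\|\theta_j\|^2=\sum_ku_k(t_0)^2\|h(\mu_k)\|^2\le H^2 .$$
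By (3), $\mathrm{Lip}(h)\le n^3H$.

**Step 3: The filter is bounded on the spectrum.** The diameter does not directly bound $H$, since all rows could share a large translation. Put $p_0=\|P_{v_0}\|$. By (5), $H\le\sqrt n\,(p_0+1)$.

Lemma A.5 and (5) give $\|h(0)\|\ge p_0/4-\sqrt n$. Lemma A.4(3) and (5) give an eigenvalue $\mu_*$ with $|\mu_*|\le\varepsilon$ and $\|h(\mu_*)\|\le\sqrt n$. Therefore
$$\frac{p_0}4\le2\sqrt n+\varepsilon\,\mathrm{Lip}(h)\le2\sqrt n+\varepsilon n^{7/2}(p_0+1)\le2\sqrt n+\frac{p_0+1}8 .$$
It follows that $p_0\le16\sqrt n+1$. Hence $H\le18n$ and $\mathrm{Lip}(h)\le18n^4$.

Substituting into (7) gives $\|P_{a_g}-P_{a_{g'}}\|\le n^5\varepsilon\le e^{-X/4}\le1/K$. This proves (a). ∎

## B PROOFS FOR THE UPPER BOUND

### B.1 Background and Lemmas on Moment Matrices

We use the following consequence of the Hanson–Wright inequality.

**Theorem B.1** (Rudelson and Vershynin, 2013). *Let $\xi$ have independent centered coordinates of variance one, with sub-Gaussian norms bounded by an absolute constant. If $\Pi$ is an orthogonal projection of rank $k$, then $\Pr(\|\Pi\xi\|^2\le k/2)\le2e^{-ck}$.*

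**Lemma B.2.** *Let $a\ne b$ be nodes, let $v=e_a-e_b$, and let $\mathcal H=(v^\top S^{i+j}v)_{0\le i,j<t}$. If $\mathcal H$ is nonsingular, then $\det\mathcal H\ge2^{-t}Q^{-4t^2}$.*

*Proof.* Put $\zeta=\sqrt{\deg(a)\deg(b)}$. We have $S^j=D^{1/2}(D^{-1}A)^jD^{-1/2}$, and $QD^{-1}A$ is an integer matrix. So the diagonal entries of $S^j$ lie in $Q^{-j}\mathbb Z$, and $(S^j)_{ab}\in\zeta Q^{-j-1}\mathbb Z$. Since $\mathcal H$ is a nonsingular Gram matrix, $Q^{2t^2}\det\mathcal H$ is a positive element of $\mathbb Z[\zeta]$. If $\zeta$ is an integer, we are done.

Otherwise, the conjugation $\zeta\mapsto-\zeta$ sends $\mathcal H$ to the corresponding matrix $\mathcal H'$ for $e_a+e_b$. This is a Gram matrix with diagonal entries at most 2, so $0\le\det\mathcal H'\le2^t$. The field norm $Q^{4t^2}\det\mathcal H\det\mathcal H'$ is a nonzero integer, and the claim follows. ∎

### B.2 Proof of Theorem 4.1

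Let $J=2\lceil C_0\log n\rceil$ for a large absolute constant $C_0$. Put $x=\sum_ku_k$ and $\beta=Q^{-4J}/2$.

Fix nodes $a\ne b$, and let $v=e_a-e_b$. Then $P_a-P_b=(\langle v,S^jx\rangle)_{0\le j<J}$. Since $\|x\|=\sqrt n$, this shows that $\mathrm{diam}(P)\le\sqrt{2nJ}$. It remains to bound $\|P_a-P_b\|$ from below.

Let $\nu_1,\dots,\nu_s$ be the distinct eigenvalues of $S$ whose eigenspaces are not orthogonal to $v$. Let $\omega_k\in(0,2]$ be the squared norm of the projection of $v$ onto the $k$th of these eigenspaces. The projections of $x$ onto the eigenspaces are independent. In an eigenspace of dimension $q$, the projection is uniform on the sphere of radius $\sqrt q$. Thus
$$P_a-P_b=V\xi,\qquad V_{jk}=\nu_k^j\sqrt{\omega_k},$$
where the $\xi_k$ are independent and each is distributed as one coordinate of such a uniform point.

These variables are centered, have variance one, and are uniformly sub-Gaussian. Each is either a random sign or has density bounded by an absolute constant on $[-1,1]$. So $\Pr(|\xi_k|\le n^{-4})\le n^{-3}$ for large $n$.

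Let $t=\min(J,s)$. The first $t$ rows of $V$ are linearly independent by the Vandermonde determinant, and their Gram matrix is the matrix $\mathcal H$ of Lemma B.2. Hence $\det\mathcal H\ge\beta^t$.

**Case $s\ge J$.** All eigenvalues of $\mathcal H=VV^\top$ are at most $\operatorname{tr}\mathcal H\le2J$. Let $\lambda_*$ be the $(J/2)$th largest. Then $\beta^J\le(2J\lambda_*)^{J/2}$, so $\lambda_*\ge\beta^2/(2J)$. Let $\Pi$ project onto the top $J/2$ right singular vectors of $V$. By Theorem B.1, with probability at least $1-n^{-3}$,
$$\|V\xi\|^2\ge\lambda_*\|\Pi\xi\|^2\ge\beta^2/8 .$$

**Case $s<J$.** Let $q_k(\mu)=\prod_{l\ne k}(\mu-\nu_l)$. The Vandermonde formula gives
$$\det\mathcal H=\prod_{k=1}^s\omega_k|q_k(\nu_k)| ,$$
so some fixed $k$ has $\omega_k|q_k(\nu_k)|\ge\beta$. The coefficient vector of $q_k$ has norm at most $2^J$, and its inner product with $V\xi$ is $\sqrt{\omega_k}\,q_k(\nu_k)\xi_k$. Hence, with probability at least $1-n^{-3}$,
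$$\|V\xi\|\ge2^{-J-1}\beta\,n^{-4}.$$

This last bound is weaker than that of the first case, so it holds in both. A union bound over all pairs shows that, with probability at least $1-1/n$,
$$\mathrm{spr}(P)\le\sqrt{2nJ}\;2^{J+2}\,n^4\,Q^{4J}\le Q^{C\log n},$$
where we used $Q\ge2$. ∎
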